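\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\title{Eventual separability: A dichotomy for safety and co-safety
  $\mu$-calculus formulae \\ over branching Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diam}[1]{\langle #1 \rangle}
\newcommand{\val}{\mathsf{Pr}}
\newcommand{\Tp}{\mathit{Tp}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\out}{\mathsf{out}}

\begin{document}

\maketitle

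\begin{abstract}
XPL is a temporal logic for branching probabilistic systems whose
nondeterminism is resolved by schedulers that see only the path from
the root.  Its model checking problem is undecidable, and separability
is a syntactic condition that restores decidability.  We introduce a
weaker condition, \emph{eventual separability}, which is semantic and
decidable, and prove a dichotomy.  Let $\psi$ be a modal mu-calculus
formula with only least or only greatest fixed points, whose
modalities range over the classes of a partition of the actions, each
class being large relative to $\psi$.  If $\psi$ is eventually
separable, its optimal probability is a semialgebraic function of the
transition probabilities, and model checking is decidable for all
non-recursive combinations of copies of $\psi$ at a common depth.
Otherwise, its optimal probability is not semialgebraic, and model
checking is undecidable for one fixed such combination.  The positive
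half needs no assumption on the modalities, and the negative half
allows both kinds of fixed points.  Over almost surely terminating
systems, the corresponding dichotomy allows both kinds throughout.
\end{abstract}

\section{Introduction}
A branching probabilistic system generates a random tree.  Without
nondeterminism, the probability of every regular property of this tree
is computable~\cite{nps}.  With nondeterminism, we ask for the optimal
probability over all schedulers, and the problem becomes
undecidable~\cite{xpl,ps16}.  Several cases are known to be decidable,
including extinction and reachability in Branching Markov Decision
Processes (BMDPs)~\cite{rmdp,bmdp}.

Gorlin and Ramakrishnan~\cite{xpl,sepgpl} brought these cases together
in the logic XPL.  They observed that the decidable problems are
expressed by \emph{separable} formulae, which ask one question of each
subtree, while the undecidable termination problem for multi-exit
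Recursive MDPs (RMDPs) is not.  They proposed separability as the
common trait of the problems known to be decidable.  This leaves open
whether it is the reason for decidability.  Is there a much larger
decidable class, or does every essential failure of separability lead
to undecidability?

In this paper, we answer this question for the safety and co-safety
formulae of the modal $\mu$-calculus over BMDPs, when a formula may be
used inside non-recursive combinations.  In XPL terms, these formulae
are \emph{one-sided}: they have only least or only greatest fixed
points.  They are also \emph{broad}: each modality ranges over a
sufficiently large class of interchangeable actions, as when an
individual may have several children of the same kind.

\medskip
\noindent
\textbf{Contributions and Significance:}\quad A scheduler cannot see
the subtrees that branch off its path, so its objective at a node is a
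weighted sum of questions.  Moving down the tree acts linearly on
these objectives.  We call a formula \emph{eventually separable} if
this action has rank at most one, modulo constants, along all
sufficiently long paths.  This property is decidable
(Sect.~\ref{sec:es}).  Our main result, Theorem~\ref{thm:main}, is
that the following are equivalent for a broad one-sided formula $\psi$
without nested probability operators:
\begin{enumerate}
\item[(a)] $\psi$ is eventually separable;
\item[(b)] on every finite system, the optimal probability of $\psi$
  is a semialgebraic function of the transition probabilities;
\item[(c)] model checking is decidable for every Boolean combination
  of fixed-point-free formulae and copies of $\psi$ placed at a common
  depth.
\end{enumerate}

The implication from (a) to (b) and (c) holds for all one-sided XPL
formulae (Sect.~\ref{sec:mc}).  It covers recursive formulae that are
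entangled at every unfolding, on which the procedure of~\cite{xpl}
fails.  For the converse, we identify a small linear-algebraic pattern
that encodes Hilbert's tenth problem (Sect.~\ref{sec:h10}), and show
that it occurs in \emph{every} broad formula that is not eventually
separable (Sect.~\ref{sec:dich}).  Condition (b) concerns $\psi$
alone.  It shows that, for broad formulae, the method of finite
polynomial max fixed point equations cannot be taken beyond eventual
separability.  It also gives XPL properties that the probabilistic
$\mu$-calculus with independent product cannot express, which
addresses a comparison raised in~\cite{xpl}.  We discuss earlier work,
and the role of our hypotheses, in Sect.~\ref{sec:concl}.

%---------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
We recall the systems and the logic of~\cite{xpl}, and state the
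classical results that we use.

\subsection{Probabilistic Labeled Transition Systems}
Fix finite sets $Act$ of actions and $Prop$ of propositions.  A
\emph{letter} consists of a \emph{label}, which is a subset of $Prop$,
and a set of \emph{enabled} actions.  A \emph{tree} is a nonempty
prefix-closed subset of $Act^*$ with a label at each node.  Thus each
node has a letter.

\begin{definition}[PLTS]
  A probabilistic labeled transition system $L$ has finitely many
  states.  Each state has a letter and, for each enabled action, a
  \emph{transition}: a finite nonempty list of probability
  distributions over states, called its \emph{choices}.
\end{definition}

A \emph{computation} is a finite sequence $s_0 a_1 s_1 \cdots a_n s_n$
of states and enabled actions; we allow computations of probability
zero.  A \emph{scheduler} maps a computation, and an action enabled at
its last state, to a choice.  From an initial state, a scheduler
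generates a random tree: every node has one child for each enabled
action, whose state is drawn independently from the selected
distribution.  Note that the scheduler sees only the ancestors of a
node.  In decision problems, all probabilities are rational.

\subsection{XPL Formulae}
A \emph{formula} is a closed, guarded, alternation-free fuzzy formula
of XPL without probability operators:
\begin{equation*}
  \psi ::= \mathsf{tt} \mid \mathsf{ff} \mid A \mid \neg A \mid X \mid
  \psi \land \psi \mid \psi \lor \psi \mid \diam{\alpha}\psi \mid
  [\alpha]\psi \mid \mu X.\psi \mid \nu X.\psi .
\end{equation*}
Here $A \in Prop$ and $\alpha \subseteq Act$; we write $a$ for
$\{a\}$, and ``$-$'' for $Act$.  Formulae have their usual meaning on
trees, and are closed under negation by dualization.  The \emph{value}
$\val_{L,s}(\psi)$ is the supremum, over schedulers, of the
probability that the tree generated from $s$ satisfies $\psi$.
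\emph{Model checking} is the problem of comparing the value with a
given rational.  Nested probability operators in XPL are handled by
evaluating them first and treating them as propositions.

A formula is \emph{one-sided} if it does not contain both $\mu$ and
$\nu$.  It is \emph{semialgebraic} if, for each fixed set of states
with their letters and numbers of choices, its value at each state is
a semialgebraic function of the transition probabilities.

\begin{definition}[Combination]
  Fix $n \geq 0$ and a formula $\psi_\ba$ for each $\ba = a_1 \cdots
  a_n \in Act^n$.  Write $\diam{\ba}$ for $\diam{a_1} \cdots
  \diam{a_n}$.  A \emph{combination} of the $\psi_\ba$ is a Boolean
  combination, with negation allowed, of the formulae
  $\diam{\ba}\psi_\ba$ and of formulae without fixed points.  It is a
  \emph{$\psi$-combination} if every $\psi_\ba$ is $\psi$.
\end{definition}
Thus a combination evaluates its recursive parts on disjoint subtrees.
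Taking $n=0$ shows that $\psi$ and its negation are
$\psi$-combinations.

Fix $\psi$, with Fischer-Ladner closure $Cl(\psi)$.  The \emph{type}
of a tree is the set of formulae in $Cl(\psi)$ that it satisfies.  Let
$\Tp$ be the finite set of types of trees, and $\Delta$ the set of
distributions on $\Tp$.  We use three standard facts.
\begin{itemize}
\item The type of a tree is determined by its root letter and the
  types of the children of the root.
\item The set $\Tp$ is computable, and each type has a regular
  \emph{representative} tree~\cite{rabin}.  Such a tree is generated
  by a PLTS with no probabilistic or nondeterministic choice.
\item A formula without $\nu$ defines an \emph{open} set: if $T$
  satisfies it, then for some $n$, so does every tree with the same
  letters as $T$ at depths below $n$.
\end{itemize}

\subsection{Algebraic Tools}
The first-order theory of the real field is decidable, and its
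definable sets are the semialgebraic sets~\cite{tarski}.  There is an
integer polynomial $p(t,N_1,\dots,N_d)$ for which it is undecidable,
given $t \in \bbn$, whether $p(t,\cdot)$ has a zero in
$\bbn^d$~\cite{mat}.  \emph{Levitzki's theorem} states that a
semigroup of nilpotent operators on an $n$-dimensional space is
simultaneously triangularizable; hence every product of $n$ of its
elements is zero~\cite{rr}.

The \emph{stable rank} of an operator $M$ is its number of nonzero
eigenvalues, counted with multiplicity.  The exterior square
$\Lambda^2 M$ is multiplicative and homogeneous quadratic in $M$.  Its
eigenvalues are the products $\rho_i\rho_j$, $i<j$, of the eigenvalues
of $M$.  It is zero iff $M$ has rank at most one, and nilpotent iff
$M$ has stable rank at most one.  Finally, an operator that is not
nilpotent has infinitely many powers with nonzero trace.

%---------------------------------------------------------------------
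\section{Eventual Separability}\label{sec:es}
\subsection{Contexts and Objectives}
A \emph{step} is a letter together with one of its enabled actions,
and a \emph{path} is a finite sequence of steps.  A computation
$\sigma$ with $n$ transitions determines a path $\pi(\sigma)$ of
length $n$.

\begin{definition}[Context]
  A \emph{deterministic context} $h$ along a path assigns a type,
  called a \emph{side}, to each action that is enabled but not taken
  at each step.  Putting a tree of type $x$ in the \emph{hole} at the
  end of the path gives a tree of type $h(x)$.  A \emph{context} $C$
  draws the sides independently, each from its own distribution in
  $\Delta$.  It is \emph{rational} if these distributions are.
\end{definition}

We write $CD$ for $C$ with $D$ placed in its hole.  An
\emph{objective} is a function $w \colon \Tp \to \bbr$.  We also view
it as a function on trees, and extend it linearly to signed measures
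on $\Tp$.  Contexts act on objectives by $(wC)(x) = \Ex\, w(C(x))$.
We write $w \equiv w'$ if $w-w'$ is constant on $\Tp$.

Let $K$ be the indicator of the types containing $\psi$.  A
\emph{question} is a $\{0,1\}$-valued objective of the form $Kh$, with
$h$ deterministic.  For a path $\pi$, let $U_\pi$ be the space spanned
by the constants and the questions $Kh$ with $h$ along $\pi$.  There
are finitely many questions, so the spaces $U_\pi$ form a finite set
$\mathcal{U}$.  The space $U_{\pi\pi'}$ is spanned by the objectives
$wh$, with $w \in U_\pi$ and $h$ along $\pi'$.  It therefore depends
only on $U = U_\pi$ and $\pi'$, and we denote it by $U \cdot \pi'$.
In particular, $\mathcal{U}$ is computable.

Let $\overline{U}$ be $U$ modulo constants.  A context $C$ along $\pi$
induces a linear map $M_C \colon \overline{U} \to \overline{U \cdot
  \pi}$, acting on the right, whose rank is the \emph{rank of $C$ at
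  $U$}.  If $\pi$ is nonempty and $U \cdot \pi = U$, we call $C$ a
\emph{loop} at $U$; its stable rank is that of $M_C$.

\begin{definition}[Eventual separability]
  A formula is \emph{$k$-separable} if every context of length $k$ has
  rank at most one at every $U \in \mathcal{U}$.  It is
  \emph{eventually separable} if it is $k$-separable for some $k$.
\end{definition}

A $k$-separable formula is also $(k+1)$-separable.  The separable
formulae of~\cite{xpl} are $0$-separable: in their factored form an
action guards at most one subformula, and fixing the sides leaves
either that subformula or a constant.

\begin{example}[Recursion through entanglement]
  Consider
  \begin{equation*}
    \mu X.\, A \lor (\diam{a}\diam{a}X \land \diam{b}\diam{a}X) \lor
    (\diam{a}\diam{b}X \land \diam{b}\diam{b}X).
  \end{equation*}
  At odd depths, the question asked of a subtree depends on its
  sibling, so the formula is not separable.  At even depths, the only
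  nonconstant question is the formula itself.  Hence it is
  $1$-separable.
\end{example}

\begin{example}[Several questions at every depth]
  Let $\psi = \mu X.(\diam{-}A \land \diam{-}B) \lor \diam{-}X$.  At
  every positive depth, the questions $\psi$, $\psi \lor A$, $\psi
  \lor B$ and $\psi \lor (A \land B)$ are the only possible
  nonconstant ones, and several of them can occur along the same path.
  The next step reveals the label, after which each of them is either
  true or the same as $\psi$.  Hence $\psi$ is $1$-separable.
\end{example}

\subsection{Deciding Eventual Separability}
Let $k_0 = \sum_{U \in \mathcal{U}} \dim \Lambda^2 \overline{U}$.

\begin{lemma}[Loops]\label{lem:loops}
  Let $\Gamma$ be a set of steps.  If every rational loop with steps
  in $\Gamma$ has stable rank at most one, then every context with at
  least $k_0$ steps, all in $\Gamma$, has rank at most one at every $U
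  \in \mathcal{U}$.
\end{lemma}
\begin{proof}
  Nilpotence of $\Lambda^2 M_C$ is a closed condition, so the
  hypothesis extends to all loops with steps in $\Gamma$.  For each
  $U$ and each nonempty context $C$ with steps in $\Gamma$, extend
  $\Lambda^2 M_C$ by zero to an operator on $\bigoplus_{U'} \Lambda^2
  \overline{U'}$.  Together with $0$, these operators form a
  semigroup.  Those arising from loops are nilpotent, and the others
  have square zero.  By Levitzki's theorem, every product of $k_0$ of
  them is zero.
\end{proof}

\begin{corollary}[Effectiveness]\label{cor:eff}
  A formula is eventually separable iff it is $k_0$-separable.  This
  property is decidable.
\end{corollary}
\begin{proof}
  In an eventually separable formula, each loop has a power of rank at
  most one, so Lemma~\ref{lem:loops} applies.  For each of the
  finitely many spaces $U$ and paths of length $k_0$, the condition
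  $\Lambda^2 M_C = 0$ is a polynomial identity in the side
  distributions.
\end{proof}

The following pattern will be our source of undecidability.

\begin{definition}[Spectral pair]\label{def:pair}
  A \emph{spectral pair} consists of two nonconstant rational
  objectives $w_1, w_2$ in the same space $U_\pi$, for which there are
  a rational context $C$ and rationals $\rho_1,\rho_2$ such that
  \begin{equation*}
    w_1 C \equiv \rho_1 w_1, \qquad w_2 C \equiv \rho_2 w_2, \qquad
    0 < |\rho_2| < \rho_1^2 .
  \end{equation*}
\end{definition}

\begin{example}[Two targets]\label{ex:two}
  Let $\mathsf{EF}A = \mu X. A \lor \diam{-}X$ and $\psi =
  \mathsf{EF}A \land \mathsf{EF}B$.  Let $\pi$ be one unlabeled step
  with one side.  The side may contain either target, so the
  indicators $w_1$ of $\mathsf{EF}A$ and $w_2$ of $\mathsf{EF}B$ lie
  in $U_\pi$.  Let the side of $C$ be a leaf, labeled $B$ with
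  probability $\frac12$ and unlabeled otherwise.  We get a spectral
  pair with $\rho_1 = 1$ and $\rho_2 = \frac12$.
\end{example}

%---------------------------------------------------------------------
\section{Model Checking Eventually Separable Formulae}\label{sec:mc}
We replace the single number per state and formula used in~\cite{xpl}
by a convex set of achievable distributions.  We show that these sets
are polytopes with boundedly many vertices, and then define them in
the theory of the reals.

For $x \in \Delta$, let $x|_U$ be the functional $w \mapsto w(x)$ on
$U$.  A \emph{family} $Q$ assigns to each state $s$ and $U \in
\mathcal{U}$ a nonempty compact convex subset $Q_{s,U}$ of $\{x|_U
\mid x \in \Delta\}$.  The \emph{achievable family} $R$ takes
$R_{s,U}$ to be the closed convex hull of the points $x|_U$, where $x$
is the distribution of the type generated from $s$ by some scheduler.

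A \emph{plan} of depth $n$ from $s$ fixes the scheduler's choices for
the first $n$ transitions.  Take such a plan $\gamma$, and a
distribution $x_\sigma \in \Delta$ for each computation $\sigma$ of
length $n$ from $s$.  Follow $\gamma$, and replace the subtree at each
$\sigma$ by an independent tree with type distribution $x_\sigma$.
Let $F_\gamma(x)$ be the resulting type distribution at the root.  The
map $F_\gamma$ is \emph{multi-affine}, i.e., affine in each $x_\sigma$
separately.  More precisely, when the other arguments are fixed,
\begin{equation}\label{eqn:partial}
  w(F_\gamma(x)) = \mathrm{const} + p_\sigma \cdot (wC)(x_\sigma),
\end{equation}
where $p_\sigma$ is the probability of $\sigma$ and $C$ is a context
along $\pi(\sigma)$.  The sides of $C$ are independent because they
are disjoint subtrees, and the scheduler sees only ancestors.

By (\ref{eqn:partial}), $F_\gamma(x)|_U$ depends on $x_\sigma$ only
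through its restriction to $U \cdot \pi(\sigma)$.  Define
\begin{equation*}
  \Phi^n(Q)_{s,U} = \conv \big\{ F_\gamma(x)|_U \;\big|\; \gamma
  \mbox{ of depth } n,\ x_\sigma|_{U\cdot\pi(\sigma)} \in
  Q_{\mathsf{last}(\sigma),\, U\cdot\pi(\sigma)} \mbox{ for all }
  \sigma \big\}.
\end{equation*}
The convex hull of the image of a product of sets under a multi-affine
map does not change if each set is replaced by its convex hull.  Hence
$\Phi^n$ is the $n$th iterate of $\Phi = \Phi^1$.  A scheduler is a
plan together with an arbitrary scheduler after each $\sigma$, so
$\Phi(R) = R$.

\subsection{Polytopes of Bounded Size}
Let $F = (F_1,\dots,F_d)$ be a multi-affine map from a product of
finite-dimensional real affine spaces to $\bbr^d$, with arguments
$x_1,\dots,x_m$.  A set $G$ of indices is a \emph{module} if the
functions $x_G \mapsto F_p(x_G,c)$, over all $p$ and all values $c$ of
the other arguments, span a one-dimensional space modulo constants.
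If $\varphi$ is a nonconstant one of these functions, then
\begin{equation}\label{eqn:module}
  F(x_G,c) = F'(c) + \varphi(x_G) F''(c)
\end{equation}
for some $F'$ and $F''$.

\begin{lemma}[Modules]\label{lem:module}
  Suppose that $F$ is not constant, and that its derivative $D_i$ with
  respect to each $x_i$ has rank at most one everywhere.  Then $F$ has
  a nonempty collection of pairwise disjoint modules that is invariant
  under every permutation of the arguments preserving $F$.
\end{lemma}
\begin{proof}
  Choose affine coordinates, and discard the indices with $D_i = 0$.
  By unique factorization, $D_i = a_i b_i^{\mathsf{T}}$, where $a_i$
  and $b_i$ are vectors of polynomials and the entries of $b_i$ have
  no common factor.  This determines $b_i$ up to a real scalar.  Since
  $F$ is multi-affine, $x_i$ occurs in neither vector, and any other
  $x_j$ occurs in at most one of them.

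  Draw an edge $i \to j$ if $x_j$ occurs in $b_i$, and let $\out(i)$
  be the set of such $j$.  We show that each bottom strongly connected
  component $G$ of this graph is a module, which proves the lemma.
  For $i \in G$, the vector $b_i$ depends only on $x_G$.  For $i,j \in
  G$, write $i \sim j$ if $a_i = r a_j$ for a nonzero rational
  function $r$ of $x_G$.

  We claim that $i \sim j$ for every edge $i \to j$ in $G$.  We use
  induction on $|\out(i)|$ and, for equal values, on the distance from
  $j$ to $i$.  For coordinates $\xi$ of $x_i$ and $\eta$ of $x_j$, we
  have $\partial_\xi\partial_\eta F = a_i\, \partial_\eta b_{i,\xi}$,
  and these vectors are not all zero.
  \begin{itemize}
  \item If $j \to i$, the same derivative is $a_j\, \partial_\xi
    b_{j,\eta}$.  Hence $i \sim j$.
  \item Otherwise, it is $(\partial_\xi a_j)\, b_{j,\eta}$.  For some
    $\xi$, the vector $(\partial_\eta b_{i,\xi})_\eta$ is then nonzero
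    and proportional to $b_j$.  It is a polynomial multiple of $b_j$,
    as the entries of $b_j$ are coprime.  So every argument occurring
    in $b_j$ occurs in $b_i$.  Since $j \notin \out(j)$, we get
    $\out(j) \subsetneq \out(i)$.  Let $j \to l$ begin a shortest path
    from $j$ to $i$.  Then $j \sim l$ by the first induction
    parameter.  Also $i \to l$, so $i \sim l$ by the second.
  \end{itemize}
  Thus all indices in $G$ are equivalent.

  Let $\varphi = F_p(\cdot,c)$ be nonconstant; such a function exists
  since $D_i \neq 0$ for $i \in G$.  Let $\varphi' =
  F_{p'}(\cdot,c')$ be arbitrary.  Their derivatives in $x_i$ are
  $a_{i,p}(x_G,c)\,b_i$ and $a_{i,p'}(x_G,c')\,b_i$.  By the claim,
  the ratio $a_{i,p'}(x_G,c')/a_{i,p}(x_G,c)$ is defined and is the
  same rational function for all $i \in G$.  It does not involve
  $x_i$, for any $i \in G$, so it is a constant $r$.  Hence $\varphi'
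  - r\varphi$ is constant.
\end{proof}

\begin{lemma}[Bounded polytopes]\label{lem:poly}
  Let $\psi$ be $k$-separable.  Each $R_{s,U}$ is the convex hull of
  at most $N_L$ points, where $N_L$ is computable and does not depend
  on the transition probabilities.
\end{lemma}
\begin{proof}
  Let $F$ be a multi-affine map of $m$ arguments, with derivatives of
  rank at most one, and restrict each argument to a nonempty compact
  set.  We claim that the convex hull of the image is spanned by at
  most $2^m$ points.  This is clear if $F$ is constant.  Otherwise,
  take a module $G$.  By (\ref{eqn:module}), the convex hull is
  unchanged if $x_G$ ranges only over one minimizer and one maximizer
  of $\varphi$.  Fixing $x_G$ to either leaves a map of the same kind
  with fewer arguments, and the claim follows by induction.

  Let $\gamma$ be a plan of depth $k$.  By (\ref{eqn:partial}), the
  derivatives of $x \mapsto F_\gamma(x)|_U$ have rank at most one on
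  the product of the simplices $\Delta$, and hence on its affine hull.
  Since $R = \Phi^k(R)$, we may take $N_L = g\,2^m$, where $g$ and $m$
  bound the numbers of plans of depth $k$ and of computations of
  length $k$ from a state.
\end{proof}

\subsection{Selecting the Fixed Point}
The operator $\Phi$ may have many fixed points.  Call a family
\emph{small} if each of its sets is the convex hull of at most $N_L$
points.  Let $U^+$ be the cone of nonnegative linear combinations of
the questions that lie in $U$.

\begin{lemma}[Characterization]\label{lem:char}
  Let $\psi$ be $k$-separable and contain no $\nu$.  Then $R$ is the
  unique small fixed point $Q$ of $\Phi$ such that, for every small
  fixed point $Q'$, all $s$ and $U$, and all $w \in U^+$,
  \begin{equation}\label{eqn:least}
    \max_{Q_{s,U}} w \leq \max_{Q'_{s,U}} w \qquad\mbox{and}\qquad
    \min_{Q_{s,U}} w \leq \min_{Q'_{s,U}} w .
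  \end{equation}
\end{lemma}
\begin{proof}
  We first show that $R$ satisfies (\ref{eqn:least}).  Let $w_n(T)$ be
  the least value of $w$ on trees with the same letters as $T$ at
  depths below $n$.  Questions are indicators of open sets, so $w_n$
  increases pointwise to $w$.  For a plan $\gamma$ of depth $n$, we
  have $w(F_\gamma(x)) \geq \Ex_\gamma w_n$ for all $x$.  Since $Q' =
  \Phi^n(Q')$, it follows that
  \begin{equation*}
    \max_{Q'_{s,U}} w \geq \max_\gamma \Ex_\gamma w_n
    \qquad\mbox{and}\qquad
    \min_{Q'_{s,U}} w \geq \min_\gamma \Ex_\gamma w_n .
  \end{equation*}
  Monotone convergence gives the first inequality of
  (\ref{eqn:least}).  For the second, the schedulers form a compact
  space, being a product of finite sets.  Those with $\Ex_\gamma w_n
  \leq \min_{Q'_{s,U}} w$ form a decreasing sequence of nonempty
  closed sets.  A scheduler in their intersection has $\Ex_\gamma w
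  \leq \min_{Q'_{s,U}} w$.

  Now let $Q$ be another small fixed point satisfying
  (\ref{eqn:least}).  Then $Q_{s,U}$ and $R_{s,U}$ give the same
  maximum to every real multiple of an objective in $U^+$.  Take an
  arbitrary $w \in U$, and a context $C$ along a path $\pi$ of length
  $k$.  The questions in $U$ span $\overline{U}$, and $C$ has rank at
  most one.  So $wC \equiv r\, w'C$ for some real $r$ and some $w' \in
  U^+$, and $w'C$ lies in $(U\cdot\pi)^+$.

  Consider a plan $\gamma$ of depth $k$.  By (\ref{eqn:partial}), the
  maximum of $w(F_\gamma(x))$ over one argument $x_\sigma$ is
  therefore the same whether that argument is constrained by $Q$ or by
  $R$, whatever the other arguments are.  Changing the constraints one
  argument at a time, we see that every $w \in U$ has the same maximum
  on $\Phi^k(Q)_{s,U}$ and $\Phi^k(R)_{s,U}$.  These compact convex
  sets are thus equal, and $Q = R$.
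\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
  Every combination $\theta$ of one-sided, eventually separable
  formulae is semialgebraic.  Given $\theta$, $L$ and $s$, the value
  $\val_{L,s}(\theta)$ is a computable algebraic number.
\end{theorem}
\begin{proof}
  Negation does not change the spaces $U_\pi$, viewed as functions on
  trees.  So we may assume that the formulae $\psi_\ba$, $\ba \in
  Act^n$, contain no $\nu$.  A small family is described by a fixed
  number of reals, and the conditions of Lemma~\ref{lem:char} are
  first-order in these reals and the transition probabilities.  Hence
  the achievable family of each $\psi_\ba$ is effectively definable in
  the real field.

  Choose $n' > n$ such that the fixed-point-free parts of $\theta$
  depend only on letters at depths below $n'$.  Fix a plan of depth
  $n'$.  For a computation $\sigma$ of length $n'$, let $\ba$ be its
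  first $n$ actions and $\pi$ the remainder of its path.  Let
  $x_\sigma$ be the distribution of the $\psi_\ba$-type of the subtree
  at $\sigma$.  The probability of $\theta$ is a computable
  multi-affine function of the $x_\sigma$.  When the rest of the tree
  is fixed, the truth of $\theta$, as a function of the subtree at
  $\sigma$, is a constant, a question of $\psi_\ba$ along $\pi$, or
  the complement of one.  So the probability depends on $x_\sigma$
  only through $x_\sigma|_{U_\pi}$.  The value of $\theta$ is its
  maximum over finitely many plans and over the achievable sets.  It
  is therefore effectively definable in the real field.
\end{proof}

%---------------------------------------------------------------------
\section{Encoding Hilbert's Tenth Problem}\label{sec:h10}
In this section, $\psi$ is any formula with a spectral pair, and we
use the notation of Definition~\ref{def:pair}.  Contexts act by
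stochastic matrices, so $|\rho_1| \leq 1$.  Replacing $C$ by $CC$, we
may assume $0 < \rho_2 < \rho_1^2 \leq \rho_1$.  In particular, $w_1$
and $w_2$ are linearly independent modulo constants, so $\pi$ has a
side and $|Act| \geq 2$.  Put $\beta = \rho_2/\rho_1$ and $\lambda =
\rho_2/\rho_1^2$.  Both lie in $(0,1)$, and
\begin{equation}\label{eqn:disc}
  \lambda\rho_1 = \beta, \qquad \lambda\rho_2 = \beta^2 .
\end{equation}

\subsection{The Stopping Gadget}
A context is implemented in a PLTS by one state for each step, with
single-choice transitions to representative trees for the sides.  Let
$x_0 \in \Delta$ be uniform.  A \emph{perturbation} is a vector $y$
with $x_0 + y \in \Delta$.  Its entries sum to zero, so $w \equiv w'$
implies $w(y) = w'(y)$.

Take a finite Markov chain $(Z_n)$ with a fixed initial state, and a
perturbation $y_z$ for each of its states $z$.  The \emph{stopping
  gadget} has a transition $t_z$ for each $z$, with two choices,
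\emph{wait} and \emph{stop}.
\begin{itemize}
\item With probability $1-\lambda$, either choice moves to a
  representative tree.  Its type is drawn from $x_0$ for wait, and
  from $x_0+y_z$ for stop.
\item With probability $\lambda$, either choice moves to a copy of
  $C$.  For wait, a successor $z'$ of $z$ is drawn from the chain, and
  the hole of the copy is entered by $t_{z'}$.  For stop, it is
  entered by a transition $t_\bot$.
\end{itemize}
Here $\bot$ is an extra absorbing state of the chain, at which only
wait is available.  The gadget is entered by $t_{Z_0}$.

The schedulers of the gadget correspond to the stopping times $\tau
\in \bbn \cup \{\infty\}$ of the chain.  The number of copies of $C$
in the tree equals $n$ with probability $(1-\lambda)\lambda^n$,
independently of the chain and the scheduler.  The final tree is
perturbed exactly when this number equals $\tau$.  So the type
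distribution $x$ of the gadget satisfies
\begin{equation}\label{eqn:gadget}
  w(x) = c_w + (1-\lambda)\, \Ex\big[\lambda^\tau
    (wC^\tau)(y_{Z_\tau})\big],
\end{equation}
where $c_w = (1-\lambda)\sum_n \lambda^n (wC^n)(x_0)$ is rational when
$w$ is.  Here and below, terms with $\tau = \infty$ are zero.

\begin{theorem}[No semialgebraic description]\label{thm:nonsa}
  A formula with a spectral pair is not semialgebraic.
\end{theorem}
\begin{proof}
  Decompose the space of all objectives, modulo constants, into the
  generalized eigenspaces of $C$.  The objectives $KH$, for contexts
  $H$ along $\pi$, span $\overline{U_\pi}$, which contains $w_i$.  So
  for $i=1,2$, the $\rho_i$-component of $KH$ is a nonzero polynomial
  function of the side distributions of $H$.  Choose $H$ for which
  both components are nonzero, and let $w = KH$.

  The minimal polynomial of $w$ under $C$, modulo constants, has both
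  $\rho_1$ and $\rho_2$ as roots.  If its degree is $r$, then $w, wC,
  \dots, wC^{r-1}$ are independent modulo constants.  Hence there are
  sum-zero vectors $y_i$ with $(wC^n)(y_i) = \rho_i^n$ for $n<r$.
  Both sides satisfy the same linear recurrence, so this holds for all
  $n$.

  Put in the hole of $H$ a gadget with a one-state chain and the
  perturbation $\epsilon(2t y_1 - y_2)$, where $t \in [0,1]$ and
  $\epsilon > 0$ is small and fixed.  The transition probabilities are
  affine in $t$.  By (\ref{eqn:disc}) and (\ref{eqn:gadget}), the
  value of $\psi$ is
  \begin{equation*}
    c_w + \epsilon(1-\lambda) \sup_{n \in \bbn \cup \{\infty\}}
    (2t\beta^n - \beta^{2n}).
  \end{equation*}
  The supremum equals $t^2$ exactly when $t \in \{0\} \cup \{\beta^n
  \mid n \in \bbn\}$.  This set is not semialgebraic.
\end{proof}

\subsection{Translating Diophantine Equations to PLTSs}
\begin{theorem}[Undecidability]\label{thm:undec}
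  If $\psi$ has a spectral pair, there is a $\psi$-combination
  $\theta$ for which it is undecidable, given $L$ and $s$, whether
  $\val_{L,s}(\theta) > \frac12$.
\end{theorem}
\begin{proof}
  Let $p$ be the polynomial from Sect.~\ref{sec:prelim}.  Given $t$,
  let $q = 1 - 2p(t,\cdot)^2$.  On $\bbn^d$, this is positive exactly
  at the zeros of $p(t,\cdot)$.  Let $D \geq 1$ bound the degree of
  $q$, independently of $t$.  Put $\delta = (1-\beta)^2/4$.

  \emph{The gadgets.}  Given a chain and a function $r$ from its
  states to $\{-1,0,1\}$, choose rational perturbations with $w_1(y_z)
  = \epsilon$ and $w_2(y_z) = \epsilon(1+\delta r(z))$, for a small
  $\epsilon>0$.  By (\ref{eqn:gadget}), suitable rational affine
  rescalings of $w_1(x)$ and $w_2(x)$ are then
  \begin{equation*}
    u = \Ex\,\beta^\tau, \qquad
    v = \Ex\big[\beta^{2\tau}(1+\delta r(Z_\tau))\big] .
  \end{equation*}
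  We use two kinds of gadgets.
  \begin{itemize}
  \item For each $1 \leq i \leq d$, a \emph{reference} gadget has a
    one-state chain and $r=0$.  Its stopping time is a constant $N_i
    \in \bbn \cup \{\infty\}$, so $u_i = \beta^{N_i}$ and $v_i =
    \beta^{2N_i}$.
  \item For each $g = (i,j,k,\pm)$, with $1 \leq i \leq d$, $1 \leq j
    \leq D$ and $k \in \{0,1\}$, there is a \emph{reading} gadget.
    Its chain has states $0,1,2$ and starts in $0$.  It moves from
    $z<2$ to $z+1$ with probability $\frac12$, and otherwise stays.
    Its function $r_g$ is $\pm1$ at state $k$ and zero elsewhere.
    Thus $\Ex\, r_g(Z_N) = \pm N^k 2^{-N}$ for $N \in \bbn$.
  \end{itemize}

  \emph{The polynomial.}  Let $Y_{ijk} = (v_{ijk+} -
  v_{ijk-})/(2\delta)$.  Obtain $\hat q$ from $q$ by replacing each
  monomial $\prod_i N_i^{e_i}$ with
  \begin{equation*}
    \prod_{i=1}^d \Big( \prod_{j \leq e_i} Y_{ij1} \prod_{j > e_i}
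    Y_{ij0} \Big).
  \end{equation*}
  Compute a rational $\ell \geq 1$ that bounds all $|\partial \hat
  q/\partial v_g|$ when the $v_g$ lie in $[0,2]$.  Writing $i$ for the
  first index of $g$, define
  \begin{equation*}
    G = \frac{\delta}{2\ell}\,\hat q - \sum_g (v_g - 2u_g u_i + v_i).
  \end{equation*}
  This polynomial is affine in the pair $(u,v)$ of each gadget.  We
  claim that some stopping times make $G$ positive iff $p(t,\cdot)$
  has a zero.

  Fix the $N_i$, and call a reading gadget \emph{honest} if $\tau_g =
  N_i$.  Let $v_g^*$ be its value of $v$ in that case.  Then
  \begin{equation}\label{eqn:honest}
    \hat q(v^*) = q(N_1,\dots,N_d) \prod_{i=1}^d (\beta^2/2)^{D N_i}
  \end{equation}
  if all $N_i$ are finite, and $\hat q(v^*) = 0$ otherwise.  For
  arbitrary $\tau_g$, put
  \begin{equation*}
    E_g = \Ex\big[\mathbf{1}_{\tau_g \neq N_i}\,(\beta^{2\tau_g} +
      \beta^{2N_i})\big].
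  \end{equation*}
  We have $|v_g - v_g^*| \leq 2E_g$, so $\hat q(v) \leq \hat q(v^*) +
  2\ell\sum_g E_g$.  For distinct $m,n \in \bbn \cup \{\infty\}$, we
  have $(\beta^m-\beta^n)^2 \geq (1-\beta)^2
  \max(\beta^{2m},\beta^{2n}) \geq 2\delta(\beta^{2m}+\beta^{2n})$.
  Therefore
  \begin{align*}
    v_g - 2u_gu_i + v_i &= \Ex\big[(\beta^{\tau_g}-\beta^{N_i})^2\big]
    + \delta\,\Ex\big[\beta^{2\tau_g} r_g(Z_{\tau_g})\big] \\
    &\geq 2\delta E_g + \delta\,\Ex\big[\beta^{2N_i}
      r_g(Z_{N_i})\big] - \delta E_g .
  \end{align*}
  The middle terms cancel in pairs when we sum over $g$, so the sum is
  at least $\delta\sum_g E_g$.  Hence $G \leq
  \frac{\delta}{2\ell}\,\hat q(v^*)$, with equality when all reading
  gadgets are honest.  The claim follows from (\ref{eqn:honest}).

  \emph{The formula.}  Put each gadget in the hole of its own context
  along $\pi$, whose sides are uniformly random representatives.  Call
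  the result a \emph{block}.  Let $\mathcal{H}$ be the set of
  deterministic contexts along $\pi$.  The \emph{observation} of a
  block is the pair $(h,b)$, where $h \in \mathcal{H}$ was drawn and
  the bit $b$ tells whether the block satisfies $\psi$.  Any $w \in
  U_\pi$ can be written $c + \sum_h c_h Kh$.  Since the gadget is
  independent of $h$, the function $c + |\mathcal{H}|\,c_h b$ of the
  observation has expectation $w(x)$.  This applies to $u$ and $v$.

  Let $O$ be the finite set of tuples of observations, one for each
  block.  The blocks are independent and $G$ is multi-affine.  So we
  can compute a rational function $\Xi$ on $O$ whose expectation is
  $G$ under every scheduler.  Choose a rational $\epsilon'>0$ with
  $\epsilon'|\Xi| \leq \frac12$.

  The PLTS begins with a complete deterministic tree of depth $n$,
  large enough that each block and each $o \in O$ has its own position
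  in $Act^n$.  At the position $\ba_o$ of $o$, we put a node that has
  a child with probability $\frac12 + \epsilon'\Xi(o)$, and is a leaf
  otherwise.  Distinct representatives differ at a finite depth, so
  formulae without fixed points tell them apart.  Hence there is a
  $\psi$-combination $\chi_o$ that holds, in these systems, exactly
  when the tuple of observations is $o$.  Let
  \begin{equation*}
    \theta = \bigvee_{o \in O} \big(\chi_o \land
    \diam{\ba_o}\diam{-}\mathsf{tt}\big).
  \end{equation*}
  This formula does not depend on $t$.  Its probability is $\frac12 +
  \epsilon' G$, so its value exceeds $\frac12$ iff $p(t,\cdot)$ has a
  zero.
\end{proof}

%---------------------------------------------------------------------
\section{The Dichotomy}\label{sec:dich}
It remains to find a spectral pair in every broad formula that is not
eventually separable.  We first reduce to deterministic loops, by an
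argument that applies to all formulae.

\subsection{Reduction to Deterministic Loops}
\begin{lemma}[Mixing]\label{lem:mix}
  Suppose that some rational loop with steps in $\Gamma$ has stable
  rank at least two.  Then either $\psi$ has a spectral pair, or some
  deterministic loop with steps in $\Gamma$ has stable rank at least
  two.
\end{lemma}
\begin{proof}
  Let $C$ be the given loop, at $U$ and along $\pi$, and suppose that
  the second alternative fails.  By Levitzki's theorem, there is an $n
  \geq 1$ such that $\Lambda^2 M_h = 0$ for every deterministic $h$
  along $\pi^n$.

  Let $\mathfrak{A}$ be the span of the operators $\Lambda^2 M_E$,
  where $E$ is a rational context along $\pi^j$ for some $j \geq 0$.
  It is an algebra with unit.  The set $J = \{X \in \mathfrak{A} \mid
  \tr(XY) = 0 \mbox{ for all } Y \in \mathfrak{A}\}$ is a two-sided
  ideal whose elements have trace zero.  It does not contain
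  $\Lambda^2 M_{C^n}$, which is not nilpotent.

  Among the rational contexts $D$ along $\pi^n$ with $\Lambda^2 M_D
  \notin J$, choose one minimizing the total size of the supports of
  its sides.  It is not deterministic.  Splitting the support of one
  side gives $M_D = p_0M_1 + (1-p_0)M_2$, with $0<p_0<1$, where $M_1$
  and $M_2$ come from rational contexts that differ only at this side.
  By minimality, $\Lambda^2M_1$ and $\Lambda^2M_2$ lie in $J$.

  Choose $E$ with $\tr \Lambda^2(M_DM_E) \neq 0$.  Then $M_DM_E$ has
  stable rank at least two.  Replacing $E$ by $E(DE)^j$ for a suitable
  $j$ keeps this stable rank and ensures $\tr(M_DM_E) \neq 0$.  For $q
  = 1-p$, put
  \begin{equation*}
    W(p) = (pM_1 + qM_2)M_E .
  \end{equation*}
  For rational $p \in [0,1]$, this is the operator of a rational loop
  at $U$.  We can write $\Lambda^2W(p) = p^2\Lambda^2(M_1M_E) +
  q^2\Lambda^2(M_2M_E) + pq\,Z$, and taking $p=\frac12$ shows that $Z
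  \in \mathfrak{A}$.  The first two terms lie in $J$.  So $\tr
  (\Lambda^2W(p))^j = (pq)^j \tr Z^j$ for all $j \geq 1$, and the
  nonzero eigenvalues of $\Lambda^2W(p)$ are $pq$ times those of $Z$,
  with multiplicity.  In particular, $W(p)$ has the same stable rank
  $r \geq 2$ for all $0<p<1$.

  Suppose that $r \geq 3$.  A nonzero eigenvalue $\rho$ of $W(p)$,
  together with two more, satisfies $\rho^2 =
  (\rho\rho')(\rho\rho'')/(\rho'\rho'') = O(pq)$.  Thus $\tr W(p)$
  tends to zero at both ends of $(0,1)$.  It is affine in $p$, so it
  vanishes identically, contradicting $\tr W(p_0) \neq 0$.

  Hence $r=2$, and the nonzero eigenvalues of $W(p)$ are the roots of
  \begin{equation*}
    X^2 - (pt_1+qt_2)X + c\,pq ,
  \end{equation*}
  where $t_i = \tr(M_iM_E)$ and $c = \tr Z \neq 0$ are rational.  By
  symmetry, assume $t_1 \neq 0$.  Take a small rational $\xi \neq 0$
  with the sign of $t_1/c$.  Then $\eta = \xi(t_1-\xi)/(c-t_2\xi)$ is
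  positive.  For $p = 1/(1+\eta)$, substitution shows that $\rho_2 =
  p\xi$ is a root.  The other root $\rho_1$ is rational, and tends to
  $t_1$ as $\xi \to 0$.  So $0<|\rho_2|<\rho_1^2$ for small $\xi$, and
  rational eigenvectors give a spectral pair.
\end{proof}

\subsection{Broad Formulae}
\begin{definition}[Broad formula]
  Let $d \geq 1$ bound the number of formulae of the form
  $\diam{\alpha}\phi$ or $[\alpha]\phi$ in $Cl(\psi)$.  The formula
  $\psi$ is \emph{broad} if $Act$ has a partition into \emph{classes}
  of at least $d+2$ actions each, such that every set $\alpha$
  occurring in a modality of $\psi$ is a class.
\end{definition}

A formula using only $\diam{-}$ and $[-]$ is broad once $|Act| \geq
d+2$.  More generally, any formula with single-action modalities
becomes broad when each action is replaced by a class of $d+2$ copies.
This is its usual reading on trees in which a node may have several
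successors under the same action.

Let $\psi$ be broad.  The \emph{signature} $\sig(x)$ of a child of
type $x$, reached by an action of class $\alpha$, is the set of
formulae $\diam{\alpha}\phi \in Cl(\psi)$ with $\phi \in x$ and
$[\alpha]\phi \in Cl(\psi)$ with $\phi \notin x$.  The type of a tree
depends only on its root label and the union of the signatures of the
children.

The \emph{mates} of a step are its sides in the same class as the
action taken.  A step is \emph{full} if that whole class is enabled.
If a step of a deterministic context has a mate, then at most $d$ of
its mates already give the union of the signatures of all its mates.
By repeating them, we can replace the step by a full one with the same
effect on types.  We can also arrange that one mate, the \emph{spare},
adds nothing to the signatures of the others.

\begin{lemma}[Copying]\label{lem:copy}
  If a broad formula has a deterministic loop of stable rank at least
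  two, then it has a rational loop of stable rank at least two whose
  steps are all full.
\end{lemma}
\begin{proof}
  Let $e$ be the given loop, at $U = U_\pi$, and let $n \geq k_0$.
  The context $e^n$ has rank at least two at $U$.  We rebuild it from
  the hole upwards.  A step with a mate is replaced by an equivalent
  full step.  At a step without a mate, we enable the whole class of
  its action, and put a separate copy of what has been built so far
  under each action in the class.

  The result has several holes, each reached by a path of at least
  $k_0$ full steps.  If all holes receive the type $x$, the root has
  type $e^n(x)$.  Permuting the copies under a node does not change
  the type of the root, however the holes are filled.  These
  permutations act transitively on the holes.

  Fill the holes independently, and let $F$ map their type
  distributions to the vector of expected values at the root of the
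  questions $Kh$, for $h$ along $\pi$.  The map $F$ is multi-affine
  and not constant.  Its derivative with respect to a hole has the
  rank, at $U$, of the context leading to that hole.  If the lemma
  fails, all these ranks are at most one by Lemma~\ref{lem:loops}.

  By Lemma~\ref{lem:module} and transitivity, the holes are then
  partitioned into images of one module $G$ under symmetries of $F$.
  By multi-affinity, we can choose its function $\varphi =
  F_p(\cdot,c)$ with $c$ deterministic.  Then $\varphi$ takes only the
  values $0$ and $1$ on deterministic arguments.  If
  $\varphi(x,\dots,x) = \varphi(x',\dots,x')$ for types $x$ and $x'$,
  we can change $x$ to $x'$ in one module at a time without changing
  $F$.  So all the objectives $Khe^n$ are functions of the single bit
  $\varphi(x,\dots,x)$.  Thus $e^n$ has rank at most one at $U$, a
  contradiction.
\end{proof}

\begin{lemma}[Existence of a spectral pair]\label{lem:exists}
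  A broad formula that is not eventually separable has a spectral
  pair.
\end{lemma}
\begin{proof}
  Suppose it has none.  Applying Lemmas~\ref{lem:loops},
  \ref{lem:mix} and~\ref{lem:copy}, and then Lemma~\ref{lem:mix}
  again, we get a deterministic loop of stable rank at least two with
  full steps.  Among all such loops, at any $U \in \mathcal{U}$,
  choose $e$ to maximize the size of $S$, the union of the signatures
  of the mates of its last step.  Replacing $e$ by a power, assume
  that it is idempotent as a map on $\Tp$.  We may also assume that
  its last step has a spare.

  Let $X = e(\Tp)$ and $V = \{we \mid w \in U\} \subseteq U$.  The
  space $V$ contains the constants, is spanned by $\{0,1\}$-valued
  objectives, and has $\dim \overline{V} \geq 2$.  Its elements are
  fixed by $e$, and so are determined by their values on $X$.

  For $y \in X$, let $e_y$ be $e$ with the spare replaced by $y$, and
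  let $g_y = e\,e_y\,e$.  This is a loop at $U$ that maps $V$ into
  $V$.  Define an operation on $X$ by $x * y = g_y(x)$.  The value $x
  * y$ depends only on $S \cup \sig(x) \cup \sig(y)$.  Hence
  \begin{equation*}
    x*y = y*x, \qquad x*x = x, \qquad x*y = x \ \mbox{ if } \sig(y)
    \subseteq S .
  \end{equation*}
  Call $y$ \emph{neutral} if $\sig(y) \subseteq S$.  By commutativity,
  at most one element of $X$ is neutral.  If $y$ is not neutral, then
  $e\,e_y$ has stable rank at most one, by the choice of $S$.  The
  loop $g_y = (e\,e_y)e$ has the same nonzero eigenvalues as
  $e(e\,e_y)$, which acts as $e\,e_y$.  So $g_y$ has at most one
  nonzero eigenvalue on $\overline{V}$.

  \emph{Case 1: for some non-neutral $y$, it has one.}  This
  eigenvalue is the trace of $g_y$ on $\overline{V}$, so it is
  rational.  It is a root of unity, because $g_y$ has finitely many
  distinct powers as a map on $\Tp$.  So it is $\pm1$.  As $\dim
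  \overline{V} \geq 2$, zero is also an eigenvalue.  In the middle
  factor of $e\,e\,e$, replace the spare by $y$ with probability
  $\frac{9}{10}$.  The resulting context acts on $\overline{V}$ as
  $\frac{1}{10}I + \frac{9}{10}g_y$.  It has eigenvalues $\rho_2 =
  \frac{1}{10}$ and $\rho_1 \in \{1,-\frac45\}$, giving a spectral
  pair.

  \emph{Case 2: $g_y$ is nilpotent on $\overline{V}$ for every
    non-neutral $y$.}  Identify the elements of $X$ on which all
  objectives in $V$ agree.  The operation $*$ respects this
  identification, since it is commutative and each $g_y$ preserves
  $V$.  At least three elements remain, and at most one of them
  contains a neutral type; we call that one neutral.  For non-neutral
  $y$, every $v g_y^n$ with $v \in V$ is constant for large $n$, and
  $g_y$ fixes $y$.  So repeated multiplication by $y$ takes every
  element to $y$.

  Fix a non-neutral $y$.  If $x*y = y$ and $x \neq y$, then
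  multiplication by $x$ fixes both $x$ and $y$, so $x$ is neutral.
  Thus, under multiplication by $y$, every other element reaches $y$
  through a neutral element $o$.  Starting from a third element, we
  find $z$ with $z*y = o$.  This $z$ differs from $y$ and $o$, and
  $\{y,o,z\}$ is closed under $*$.

  In the middle factor of $e\,e\,e$, replace the spare by $y$, $o$ or
  $z$ with probabilities $\frac{3}{10}$, $\frac{4}{10}$ and
  $\frac{3}{10}$.  The resulting context preserves $V$, and acts on
  $(y,o,z)$ by the stochastic matrix
  \begin{equation*}
    \frac{1}{10}
    \begin{pmatrix} 7&3&0 \\ 3&4&3 \\ 0&3&7 \end{pmatrix}.
  \end{equation*}
  Modulo constants, its eigenvalues are $\rho_1 = \frac{7}{10}$ and
  $\rho_2 = \frac{1}{10}$.  The $\{0,1\}$-valued objectives in $V$
  separate the three elements, so restriction maps $V$ onto
  $\bbr^{\{y,o,z\}}$.  Therefore $\rho_1$ and $\rho_2$ are also
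  eigenvalues on $\overline{V}$, and we again have a spectral pair.
\end{proof}

We can now combine the results.

\begin{theorem}[Dichotomy]\label{thm:main}
  For a broad one-sided formula $\psi$, the following are equivalent:
  \begin{enumerate}
  \item[(a)] $\psi$ is eventually separable;
  \item[(b)] $\psi$ is semialgebraic;
  \item[(c)] for every $\psi$-combination, model checking is
    decidable.
  \end{enumerate}
  It is decidable whether they hold.  Moreover, (a) implies (b) and
  (c) for every one-sided formula, and each of (b) and (c) implies (a)
  for every broad formula.
\end{theorem}
\begin{proof}
  Theorem~\ref{thm:dec} shows that (a) implies (b) and (c).  If (a)
  fails for a broad formula, Lemma~\ref{lem:exists} gives a spectral
  pair.  Then (b) fails by Theorem~\ref{thm:nonsa}, and (c) fails by
  Theorem~\ref{thm:undec}.  Condition (a) is decidable by
  Corollary~\ref{cor:eff}.
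\end{proof}

\begin{corollary}[Inexpressibility]\label{cor:plmu}
  Let $\psi$ be broad and not eventually separable.  No formula of
  pL$\mu^{\odot}$~\cite{indp} or of the {\L}ukasiewicz
  $\mu$-calculus~\cite{lukas} has the value $\val_{L,s}(\psi)$ at
  every state of every PLTS.  The same holds for $\mathsf{EF}A \land
  \mathsf{EF}B$ whenever $|Act| \geq 2$.
\end{corollary}
\begin{proof}
  On a finite system, the values of these logics are nested least and
  greatest fixed points of semialgebraic maps.  They are therefore
  semialgebraic in the transition probabilities.  Apply
  Theorem~\ref{thm:nonsa}, with Lemma~\ref{lem:exists} or
  Example~\ref{ex:two}.
\end{proof}

\subsection{Terminating Systems}
A PLTS is \emph{terminating} if, from every state and under every
scheduler, it generates a finite tree almost surely.  Define eventual
separability \emph{over finite trees} as before, with $\Tp$ replaced
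by the set of types of finite trees.  Here we can drop the restriction
to one-sided formulae, so the result covers, e.g., all CTL formulae
when $Act$ is large enough.

\begin{theorem}[Dichotomy for terminating systems]
  For a broad formula $\psi$, the following are equivalent, and it is
  decidable whether they hold:
  \begin{enumerate}
  \item[(a)] $\psi$ is eventually separable over finite trees;
  \item[(b)] for each fixed set of states, letters and numbers of
    choices, the value of $\psi$ agrees with a semialgebraic function
    on the terminating PLTSs;
  \item[(c)] for every $\psi$-combination, model checking is decidable
    for PLTSs promised to be terminating.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Repeat the preceding proofs with finite trees and finite
  representatives.  One-sidedness was used only in
  Lemma~\ref{lem:char}, to show that $w_n$ increases to $w$.  On a
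  finite tree $T$, we have $w_n(T) = w(T)$ for every objective, once
  $n$ exceeds the height of $T$.  The systems built in
  Sect.~\ref{sec:h10} are terminating, because their representatives
  are finite and $\lambda < 1$.
\end{proof}

%---------------------------------------------------------------------
\section{Discussion and Future Work}\label{sec:concl}
The closest earlier work is that of Gorlin and
Ramakrishnan~\cite{xpl,sepgpl}, who introduced XPL and separability,
building on the polynomial equation systems for RMDPs and
BMDPs~\cite{rmdp,bmdp}.  Theorem~\ref{thm:dec} strictly extends their
decidability result for one-sided formulae; their result also covers
separable formulae with both kinds of fixed points.  Przyby{\l}ko and
Skrzypczak~\cite{ps16} proved undecidability for branching games with
general regular objectives.  These lower bounds construct particular
hard objectives, while ours applies to combinations of any broad
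formula outside the decidable class.

For branching processes without nondeterminism, Chen, Dr{\"a}ger and
Kiefer~\cite{bpmc} treated deterministic tree automata and PTTL, and
Michalewski and Mio~\cite{tree15} treated game automata.
Niwi{\'n}ski, Parys and Skrzypczak~\cite{nps} then handled all regular
properties, by defining a distribution on types in the theory of the
reals.  We do the same with sets of distributions, where the new
difficulty is to bound their size.  Facchini, Murlak and
Skrzypczak~\cite{fms} decide whether a regular language is recognized
by a game automaton.  The idea of comparing the languages left by
different contexts along one path appears in their work; our condition
measures the linear span of these languages instead.

Several other ingredients have precedents.  Modules are a multi-affine
form of disjoint decompositions of Boolean functions~\cite{ash}.  The
stopping gadget simulates an MDP with two discount factors, a model
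studied by Feinberg and Shwartz~\cite{fs}.  Representing an integer
$N$ by the probabilities $2^{-N}$ and $N2^{-N}$, in order to encode
Diophantine equations, appears in work of van der Meyden and
Patra~\cite{mp}.

Broadness cannot be dropped from Theorem~\ref{thm:main}.  Let $\phi_i
= \mu X. B_i \lor \diam{a}X$, and consider $(\diam{b}A \land
\diam{a}\phi_1) \lor (\diam{b}\neg A \land \diam{a}\phi_2)$.  Both
questions $\phi_1$ and $\phi_2$ persist along an unlabeled $a$-path,
so this formula is not eventually separable.  However, their
achievable set is the computable polygon of a two-objective
MDP~\cite{ekvy}, and the last part of the proof of
Theorem~\ref{thm:dec} applies.  By Lemma~\ref{lem:mix}, every
one-sided formula that our results leave unclassified has a
deterministic loop of stable rank at least two.

Three further problems remain.  First, we do not classify formulae
with both kinds of fixed points over non-terminating systems.  Second,
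our undecidability result concerns combinations, and does not settle
model checking of a single copy of $\psi$.  For $\mathsf{EF}A \land
\mathsf{EF}B$, that is a case of the quantitative problem for ordered
BMDPs posed by Etessami and Martinov~\cite{em}.
Theorem~\ref{thm:nonsa} shows that it cannot be solved by a finite
system of polynomial max equations whose form is independent of the
transition probabilities.  Finally, we have not determined the
complexity of testing eventual separability, or of model checking the
formulae that pass the test.

\end{document}
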